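# Lower Bounds for Primal Decentralized Schemes with Overlap in State Estimation with Soft Angle Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin, Zavala, and Anitescu proved that an overlapping decentralized scheme solves unconstrained graph-structured quadratic programs with a rate bound that improves exponentially with the overlap. They also tested it on state estimation with soft limits on angle differences and hypothesized that it works because the active set settles. We show how far their theory extends to this problem, for their primal scheme and a linear penalty.

Consider a connected bounded-degree network with $n$ nodes, positive bounded edge weights, angle limit $\gamma$, penalty weight at least $\gamma$, and small Gaussian noise $\sigma$ around a flat state. An overlap of order $(\sigma/\gamma)^2\log n$ gives convergence with high probability. If $n$ is large and the overlap and subdomain diameters are below a small multiple of this quantity, then from any prescribed start the scheme fails with high probability. Without the limits, every overlap would suffice.

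We also give an error bound for overlaps that cover the clusters of tight constraints, and show that its slow, additive phase is attained on rings. For smaller overlaps we construct instances with identity Hessian on which the active set takes exponentially long to settle, and we show that deciding whether it settles is PSPACE-hard.

**Index Terms:** decomposition, state estimation, active sets, lower bounds

## I. Introduction

Decentralized architectures split a large network problem into subproblems that exchange information only with their neighbors. In the scheme of Shin, Zavala, and Anitescu [1], each subdomain is enlarged by $\omega$ layers of nodes, the objective is minimized over the enlarged set, and the result is kept on the original subdomain. For unconstrained quadratic programs (QPs), their bound on the contraction factor decays exponentially in $\omega$ and involves only local quantities.

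The case study in [1] is a power system state estimation problem. Its Hessian is an M-matrix, so the unconstrained scheme converges for every overlap [2]. After adding soft limits on the angle differences, the authors observed failure without overlap and convergence with sufficient overlap. They hypothesized that the active set settles and the iteration then behaves as for an unconstrained QP, and they left the analysis open.

Later theory for constrained problems changes either the iteration or the problem. In [3], dual variables are exchanged as well, and the conditioning of all optimal bases is assumed to be uniformly bounded. In [4], inequalities are replaced by a logarithmic barrier, and the rate depends on the barrier parameter. The closest negative results concern total variation penalties. There, coordinate descent [5] and primal domain decomposition [6] can stall on particular examples; see [7], [8] for convergence analyses of overlapping primal and dual methods. Those examples do not determine how much overlap typical data require.

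We make three contributions for the scheme of [1] with a linear penalty.

1. We prove convergence when the overlap is at least the diameter of the clusters of tight constraints. Exponential improvement with $\omega$ holds near the solution. Farther away, the guaranteed gain is only additive, and this is sharp.
2. We show that the overlap required under small Gaussian noise has order $(\sigma/\gamma)^2\log n$. The lower bound holds on *every* large connected bounded-degree network whose subdomains have small diameter, and also on a grid cut in half. This is our main result.
3. We show that, for every fixed $\omega\ge1$, the active set can simulate a space-bounded Turing machine, even on nondegenerate problems with identity Hessian.

We borrow the correspondence between level sets and minimum cuts from total variation minimization [9], [10]. The idea of simulating monotone circuits by majority votes comes from automata networks [11].

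Section II fixes the setting, and Section III states two properties of the subproblems. Section IV contains the results, and Section V discusses their scope. Proofs are in the Appendix.

## II. Basic Notation and Setting

Let $G(V,E)$ be a connected graph with $n$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. Distances $d_G$ and diameters are measured in $G$. For $B\subseteq V$, we write $\mathcal N(B)$ for the set of neighbors of $B$ outside $B$, $\mathbf 1_B$ for its indicator vector, and $x(B):=\sum_{i\in B}x_i$. Logarithms are natural.

After eliminating the flows and normalizing the prior weight, the estimation problem of [1, Section VI] with soft limits becomes

$$
\min_x\ \frac12\sum_{i\in V}(x_i-a_i)^2+\sum_{\{i,j\}\in E}\Big[\frac{w_{ij}}2(x_i-x_j-p_{ij})^2+\psi(x_i-x_j)\Big]. \tag{1}
$$

Here $x_i$ is a voltage angle, $a_i$ and $p_{ij}=-p_{ji}$ are angle and scaled flow data, and $0\le w_{ij}\le\bar w$. The penalty on the slack variables is not specified in [1]. We use the standard exact penalty

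$$\psi(s):=\mu\max(|s|-\gamma,0),\qquad \mu,\gamma>0.$$

Up to a constant, the objective is

$$\varphi(x):=\tfrac12x^THx-f^Tx+\sum_{\{i,j\}\in E}\psi(x_i-x_j),$$

where $(Hx)_i=x_i+\sum_jw_{ij}(x_i-x_j)$, $f=a+b$, and $b_i=\sum_jw_{ij}p_{ij}$. With $\kappa:=1+2\Delta\bar w$, we have

$$I\preceq H\preceq\kappa I,\qquad \|H\|_\infty\le\kappa,\qquad H\mathbf 1=\mathbf 1.$$

We call $u$ *optimal on $W\subseteq V$* if it minimizes $\varphi$ among the vectors that agree with $u$ outside $W$. Equivalently, there are multipliers $\nu_{ij}=-\nu_{ji}\in\partial\psi(u_i-u_j)$ on the edges such that

$$
(Hu)_i+\sum_j\nu_{ij}=f_i,\qquad i\in W. \tag{2}
$$

We denote the unique solution of (1) by $x^*$ and fix multipliers $\nu^*$ for it.

Given a partition $\{V_k\}$ of $V$, let $V_k^\omega:=\{i:d_G(i,V_k)\le\omega\}$. Subproblem $k$ computes the vector that is optimal on $V_k^\omega$ and equals $x$ elsewhere. Its restriction to $V_k$ is denoted by $F_k(x)$, and these blocks form $F(x)$. The synchronous scheme of [1, Section IV-C] is

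$$x^{(t+1)}=F(x^{(t)}).$$

In the asynchronous scheme, block $k$ is updated at times $t\in\mathcal T_k$, using block $k'$ from time $\tau_{k,k'}(t)\le t$. Following [12], we call a schedule *admissible* if each $\mathcal T_k$ is infinite and each $\tau_{k,k'}(t)\to\infty$. The synchronous schedule is admissible.

**Definition 1.** An edge $\{i,j\}$ is *tight* at $x$ if $|x_i-x_j|=\gamma$.

(a) The *clusters* are the connected components, including single nodes, of the graph of edges tight at $x^*$. Their largest diameter is $D$.

(b) The *margin* $\delta$ is the minimum of $\big||x_i^*-x_j^*|-\gamma\big|$ over the other edges, or $\infty$ if there are none.

(c) The active set *settles* if, for every $k$, the set of edges that meet $V_k^\omega$ and are tight at the solution of subproblem $k$ is eventually constant.

## III. Comparison and Cut Properties

Let $u,v$ be optimal on $W$ with multipliers $\nu,\nu'$, and put $e:=u-v$. Subtracting the equations (2) and summing over $B\subseteq W$ gives

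$$
e(B)+\sum_{i\in B,\,j\notin B}J_{ij}=0,\qquad J_{ij}:=w_{ij}(e_i-e_j)+\nu_{ij}-\nu'_{ij}. \tag{3}
$$

Sums over pairs always range over edges. Since $\psi$ is convex, $e_i>e_j$ implies $J_{ij}\ge w_{ij}(e_i-e_j)\ge0$.

**Lemma 1.** *Let $u$ and $v$ be optimal on $W$.*

*(a) If $M\ge0$ and $u\le v+M\mathbf 1$ outside $W$, then the same holds on $V$.*

*(b) If all weights are positive, $W\ne V$, and $u_i<v_i$ for all $i\notin W$, then $u_i<v_i$ for all $i$.*

See Appendix A. In particular, $F$ is order preserving, and the solution of a subproblem is no farther from $x^*$ in $\|\cdot\|_\infty$ than its input.

Near $x^*$, the subproblems are governed by minimum cuts. Define

$$q_{ij}:=\max\partial\psi(x_i^*-x_j^*)-\nu^*_{ij},\qquad \operatorname{cut}(B):=\sum_{i\in B,\,j\notin B}q_{ij}.$$

The two capacities $q_{ij},q_{ji}$ of a tight edge are $|\nu_{ij}^*|$ and $\mu-|\nu_{ij}^*|$, in some order. All other capacities vanish.

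A set is *$W$-minimal* if it minimizes $\operatorname{cut}$ among the sets that agree with it outside $W$. By submodularity, the $W$-minimal sets with a given part outside $W$ have a smallest member.

**Lemma 2.** *Choose $\varepsilon>0$ so that $2\varepsilon<\min(\delta,\gamma)$ and $n\kappa\varepsilon$ is less than every positive difference of two values of $\operatorname{cut}$. Let $x^*+e$ be optimal on $W$, with $|e_i|\le\varepsilon$ outside $W$.*

*(a) Every level set $\{i:e_i>s\}$ is $W$-minimal.*

*(b) If $H=I$ and $e=M\mathbf 1_A$ outside $W$, with $0<M\le\varepsilon$, then $e=M\mathbf 1_B$, where $B$ is the smallest $W$-minimal set that agrees with $A$ outside $W$.*

See Appendix B.

## IV. Limits of Decentralized Coordination with Overlap

### A. Overlap that Covers the Clusters

Define

$$\theta:=\max_{i\in V}\frac{\sum_jw_{ij}}{1+\sum_jw_{ij}}<1,\qquad g(s):=\max(s-\delta,\theta s),$$

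and let $g^r$ denote the $r$-fold composition of $g$.

**Theorem 1.** *Suppose that $\omega\ge D$, and let $m:=\lfloor(\omega+1)/(D+1)\rfloor$. For every partition and start, the synchronous scheme satisfies*

$$
\|x^{(t)}-x^*\|_\infty\le g^{mt}\big(\|x^{(0)}-x^*\|_\infty\big). \tag{4}
$$

*Moreover, $x^{(t)}\to x^*$ under every admissible schedule.*

See Appendix C. Once the error is below $\delta/(1-\theta)$, it contracts by $\theta^m$ per iteration. This corresponds to the QP phase anticipated in [1]. Above that level, each application of $g$ only subtracts $\delta$. The next result shows that this slow phase can occur.

**Theorem 2.** *Let $D,m\ge1$, $\omega=m(D+1)-1$, $M>0$, and $\mu>2(2\omega+1)M$. Take an even $N\ge2m+2$ and a ring with $n=N(D+1)$ nodes, arbitrary weights, and single-node subdomains. There are data with cluster diameter $D$ and margin $\delta=2\gamma/N$ for which the synchronous scheme started at $x^*+M\mathbf 1$ satisfies*

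$$
\|x^{(t)}-x^*\|_\infty\ge M-tm\delta=M-\frac{2\gamma(\omega+1)}{n}\,t. \tag{5}
$$

See Appendix D.

**Remark 1.** The bounds (4) and (5) coincide as long as the right side of (5) is at least $\delta/(1-\theta)$. Halving the error takes at least $Mn/(4\gamma(\omega+1))$ iterations, even if $H=I$ and every cluster has two nodes. Hence no global contraction factor below one can depend only on $\omega$, $D$, and the conditioning of $H$.

### B. Overlap under Gaussian Noise

We now consider noisy measurements of a flat state, with variances that match the weights in (1).

**Assumption 1.** All weights are positive and $\mu\ge\gamma$. The data $a_i$ and $p_{ij}$ (one per edge) are independent centered Gaussian variables with variances $\sigma^2$ and $\sigma^2/w_{ij}$.

Under this assumption, $f$ is centered Gaussian with covariance $\sigma^2H$. Put

$$\ell:=(\sigma/\gamma)^2\log n.$$

We call a path $P$ *uncovered* if $P\not\subseteq V_k^\omega$ for every $k$ with $V_k\cap P\ne\emptyset$. Paths are *separated* if the sets $P\cup\mathcal N(P)$ are pairwise disjoint.

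**Theorem 3.** *There are $c_0\in(0,1]$ and $c_2>0$, depending only on $\Delta$ and $\bar w$, such that the following hold under Assumption 1 when $\sigma\le c_0\gamma$.*

*(a) With probability at least $1-1/n$, we have $D\le c_2\ell$. On this event, every $\omega\ge c_2\ell$ gives convergence to $x^*$ for all partitions, starts, and admissible schedules.*

*(b) Fix a partition, an overlap, a start, and an admissible schedule, none depending on the data. Suppose that $V_k^\omega\neq V$ for all $k$, and that there are $N$ separated uncovered induced paths with $L\ge2$ nodes each. Then*

$$
\mathbb P\big(x^{(t)}\to x^*\big)\le\exp\Big(-Ne^{-7\kappa^2L\gamma^2/\sigma^2}\Big). \tag{6}
$$

**Corollary 1.** *In the setting of Theorem 3, there is $c_1>0$, depending only on $\Delta$ and $\bar w$, with the following property. Fix a partition and an overlap with $\max(1,\omega)\le c_1\ell$, and suppose that either*

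*(i) every $V_k$ has diameter at most $c_1\ell$, or*

*(ii) $G$ is a square grid of even side length, partitioned into its left and right halves.*

*Then, for every fixed start and admissible schedule,*

$$\mathbb P\big(x^{(t)}\to x^*\big)\le\exp(-n^{1/4}/3).$$

See Appendices E and F. The lower bound has two ingredients. First, noise creates an uncovered path of tight constraints somewhere in the network. Second, near $x^*$ the subproblems can only copy errors along this path, and almost surely none of those errors is zero.

**Remark 2.** The lower bound applies to the initialization $x^{(0)}=0$ of [1, Algorithm 1]. Its constants do not depend on $\mu$, so increasing the penalty does not help. The condition number of $H$ stays below $\kappa$ throughout.

### C. Dynamics of the Active Set

When the overlap does not cover the clusters, the scheme may still converge from particular starts. The next theorem shows that such convergence can be extremely slow and hard to predict.

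**Theorem 4.** *Fix $\omega\ge1$, $\gamma=2$, an integer $\mu\ge2$, and zero edge weights, so that $H=I$. Consider the synchronous scheme on instances with the following properties:*

- *degrees are bounded by a suitable absolute constant, the subdomains are connected, and $|V_k^\omega|=O(\omega)$;*
- *the data are integers, $\delta=1$, and the edges tight at $x^*$ form a tree with multipliers $\pm1$;*
- *$\|x^{(0)}-x^*\|_\infty=1/(2n)$.*

*(a) For infinitely many $n$, there is such an instance on which the scheme reaches $x^*$ in finitely many iterations, but for $2^{\Omega(n/\omega)}$ iterations the error norm is unchanged and the active set has not settled.*

*(b) On these instances, it is PSPACE-hard to decide whether $x^{(t)}\to x^*$. It is also PSPACE-hard to decide whether the active set settles.*

See Appendix G. In these instances, the tight constraints are linearly independent and strictly complementary.

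**Remark 3.** Overlap is what permits long cycles. For $\omega=0$, write $\varphi$ as the sum of the terms internal to subdomains, $\varphi_0(x)$, and the terms $\phi_{ij}(x_i-x_j)$ joining different subdomains. Then $x^{(t+1)}$ minimizes $\Psi(\cdot,x^{(t)})$, where

$$\Psi(x,y):=\varphi_0(x)+\varphi_0(y)+\sum\big[\phi_{ij}(x_i-y_j)+\phi_{ij}(y_i-x_j)\big].$$

Since $\Psi$ is symmetric and strongly convex, it decreases by at least $\frac12\|x^{(t+1)}-x^{(t-1)}\|_2^2$ at each step. Thus every cycle has period at most two, as for symmetric threshold networks [13].

## V. Conclusions and Future Work

For linearly penalized angle limits, the exponential benefit of overlap survives near the solution once the overlap covers the clusters. It does not survive globally. Under Assumption 1 with small noise, the required overlap has order $(\sigma/\gamma)^2\log n$ for the partitions in Corollary 1. With less overlap than the cluster diameter, the active set need not settle.

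These results do not cover smooth slack penalties or the primal-dual scheme of [3]. It remains open to determine the required overlap for large noise, where clusters may percolate, and for true states that are not flat.

## Appendix

### A. Proof of Lemma 1

For (a), apply (3) to $B=\{i:e_i>M\}\subseteq W$. If $B$ is nonempty, then $e(B)>0$ and every $J_{ij}$ in the sum is nonnegative, a contradiction.

For (b), take $B=\{i:e_i\ge0\}\subseteq W$. If $B$ is nonempty, some edge leaves it, because $G$ is connected and $W\ne V$. Every such edge has $J_{ij}>0$, which contradicts (3). ∎

### B. Proof of Lemma 2

Lemma 1 gives $\|e\|_\infty\le\varepsilon$. Let $\nu$ be multipliers for $u=x^*+e$. The choice of $\varepsilon$ ensures that $\partial\psi(u_i-u_j)\subseteq\partial\psi(x_i^*-x_j^*)$. Thus $\nu_{ij}-\nu^*_{ij}\le q_{ij}$, with equality if $e_i>e_j$.

Put $r_i:=\sum_j(\nu_{ij}-\nu_{ij}^*)$. Then $r(B')\le\operatorname{cut}(B')$ for every $B'$, with equality for a level set $B$. By (2), $r=-He$ on $W$. If $B'$ agrees with $B$ outside $W$, it follows that

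$$\operatorname{cut}(B)-\operatorname{cut}(B')\le r(B)-r(B')\le n\kappa\varepsilon.$$

The left side therefore cannot be positive. This proves (a).

For (b), Lemma 1 gives $0\le e\le M\mathbf 1$. For every vector $e$ in this range,

$$\varphi(x^*+e)-\varphi(x^*)=\int_0^M\Big(s\,|\{e>s\}|+\operatorname{cut}(\{e>s\})\Big)\,ds.$$

Since $nM$ is below every positive difference of cut values, the smallest $W$-minimal set $B$ minimizes the integrand for every $s\in(0,M)$. Hence $M\mathbf 1_B$ is the unique minimizer. ∎

### C. Proof of Theorem 1

Let $u=x^*+e$ be optimal on $W$, and let $C\subseteq W$ be a cluster. We claim that, for $M\ge0$,

$$
e\le M\text{ on }\mathcal N(C)\quad\Longrightarrow\quad e\le g(M)\text{ on }C. \tag{7}
$$

Suppose that $s:=\max_Ce>g(M)$, and let $B:=\{i\in C:e_i=s\}$. Edges from $B$ to $C\setminus B$ have $J_{ij}\ge0$.

An edge from $i\in B$ to $j\notin C$ is not tight at $x^*$, and it satisfies $e_i-e_j\ge s-M>-\delta$. Since $\psi$ is convex and is affine within distance $\delta$ of $x_i^*-x_j^*$, we have $\nu_{ij}\ge\nu^*_{ij}$. Equation (3) now yields

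$$s|B|\le\max(M-s,0)\sum_{i\in B}\sum_jw_{ij}.$$

This implies $s\le\theta M$, a contradiction. Thus (7) holds, and by symmetry it also holds for $-e$.

Let $u$ solve subproblem $k$ with input $x$, and let $M_r$ be the maximum of $|e_i|$ over $V_k^r$. By Lemma 1, every $M_r$ is at most $\|x-x^*\|_\infty$. If $r+D\le\omega$, every cluster meeting $V_k^r$ lies in $V_k^\omega$, so (7) gives $M_r\le g(M_{r+D+1})$. Using this for $r=0,D+1,\dots,(m-1)(D+1)$, we obtain

$$\|F(x)-x^*\|_\infty\le g^m(\|x-x^*\|_\infty),$$

which proves (4).

Under an admissible schedule, the errors are bounded by the initial error. Their upper limit $M$ satisfies $M\le g^m(M)$, because $g$ is continuous and nondecreasing. Hence $M=0$. ∎

### D. Proof of Theorem 2

Divide the ring into $N$ paths with $D$ edges each, joined by $N$ edges that we call links. In the direction of increasing index, let $x^*$ fall by $\gamma-\delta$ across every link. The total fall is $(N-2)\gamma$.

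Across each of the other $ND$ edges, let $x^*$ rise or fall by $\gamma$, with $N-2$ more rises than falls. This is possible because $N$ is even. Set $\nu^*_{ij}=\frac\mu2\operatorname{sign}(x_i^*-x_j^*)$ on these edges and $\nu^*=0$ on the links. Define $f$ by (2). Then $x^*$ is the solution, with the stated $D$ and $\delta$.

Consider the subproblem of node $i$ with input $x^*+M'\mathbf 1$, where $0\le M'\le M$. Its error $e$ lies in $[0,M']$ and equals $M'$ at the nodes $i\pm(\omega+1)$.

We claim that, between $i-\omega-1$ and $i$, the error drops by at most $\delta$ across a link and does not drop across any other edge. If this fails at $(j,j+1)$, then $J_{j,j+1}\ge\mu/2$. By (3), for $j\le l\le i+\omega$,

$$J_{l,l+1}=J_{j,j+1}-\sum_{r=j+1}^le_r\ge\frac\mu2-(2\omega+1)M>0.$$

Thus $e_{l+1}\le e_l$ for all these $l$. This gives $M'=e_{i+\omega+1}\le e_{j+1}<e_j\le M'$, a contradiction.

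Exactly $m$ links lie between $i-\omega-1$ and $i$. Therefore

$$F(x^*+M'\mathbf 1)\ge x^*+\max(M'-m\delta,0)\mathbf 1.$$

Since $F$ preserves order, (5) follows by induction. ∎

### E. Proof of Theorem 3

We use two published inequalities.

- (Šidák [14]) If $Y_1,\dots,Y_r$ are centered and jointly Gaussian, then $\mathbb P(|Y_i|\le s_i\text{ for all }i)\ge\prod_i\mathbb P(|Y_i|\le s_i)$.
- (Maurey [15]) If $\xi$ is a standard Gaussian vector and $\mathcal A$ is a Borel set of positive probability, then $\mathbb E\exp(\operatorname{dist}(\xi,\mathcal A)^2/4)\le1/\mathbb P(\xi\in\mathcal A)$, where the distance is Euclidean.

At most $\Delta^{2r}$ connected sets of size $r$ contain a given node, since each is traced by a walk of length $2(r-1)$. We decrease $c_0$ finitely many times below, each time in terms of $\Delta$ and $\bar w$ only.

**Part (a).** Let $B$ be a connected component of $\{i:x_i^*>\gamma/3\}$. Sum (2) over $B$. All edges leaving $B$ contribute nonnegative terms, so $f(B)\ge\gamma|B|/3$. Similarly, $f(B)\le-\gamma|B|/3$ for every component of $\{i:x_i^*<-\gamma/3\}$.

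Let $C$ be a cluster with at least two nodes, and let $R$ be the union of the components of either kind that meet $C$. Every tight edge in $C$ has an endpoint in $R$. Thus $Q:=C\cup R$ is connected and $|Q|\le(\Delta+1)|R|$. Consequently, some $v\in\{0,\pm1\}^Q$ satisfies

$$\sum_{i\in Q}v_if_i\ge\frac{\gamma|Q|}{3(\Delta+1)}.$$

For fixed $Q$ and $v$, the left side has variance at most $\kappa\sigma^2|Q|$. The probability of this inequality is therefore at most $e^{-2\chi|Q|}$, where

$$\chi:=\frac{\gamma^2}{36\kappa(\Delta+1)^2\sigma^2}.$$

For small $c_0$, we have $e^\chi\ge6\Delta^2$. The probability that such a pair $(Q,v)$ exists with $|Q|\ge r_0:=2\chi^{-1}\log n$ is then at most

$$n\sum_{r\ge r_0}(3\Delta^2e^{-2\chi})^r\le ne^{-\chi r_0}=1/n.$$

This proves $D\le c_2\ell$ with the stated probability, for $c_2=72\kappa(\Delta+1)^2$. Convergence follows from Theorem 1.

**Part (b).** Put $\eta:=\gamma/(6\kappa)$. We use two properties of an induced path $P$.

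- $P$ is *rigid* if it is a cluster and $0<|\nu^*_{ij}|<\mu$ on its edges. These multipliers are then uniquely determined by (2).
- $P$ is *firm* if it is rigid, $|\nu_{ij}^*|\in[\gamma/3,2\gamma/3]$ on its edges, and $|x_i^*-x_j^*|\le\gamma-\eta$ on all edges leaving it.

*Step 1: Each path is firm with probability at least $e^{-6\kappa^2L\gamma^2/\sigma^2}$.*

Label the nodes of $P$ by $1,\dots,L$ in order. Let $\mathcal S$ be the event that $|b_i|\le\eta$ for all $i\in P$ and that

$$|f(B)|\le\eta|B|\quad\text{for every connected }B\subseteq V\setminus P\text{ meeting }\mathcal N(P).$$

With $\zeta:=e^{-\eta^2/(2\kappa\sigma^2)}$, the failure probabilities of these conditions sum to at most

$$2L\zeta+2\Delta L\sum_{r\ge1}(\Delta^2\zeta)^r.$$

For small $c_0$, this sum is at most $L/2$ and each failure probability is at most $1/2$. Šidák's inequality gives $\mathbb P(\mathcal S)\ge e^{-L}$.

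The event $\mathcal S$ does not involve $a_1,\dots,a_L$. Condition on all other data, and suppose that $\mathcal S$ holds. For $|s|\le\eta$, let $y(s)$ be optimal on $V\setminus P$ with

$$y_i(s)=(-1)^i\gamma/2+s,\qquad i\in P.$$

This vector does not depend on $a_1,\dots,a_L$.

We claim that $|y_j(s)|\le\bar y:=\gamma/2-2\eta$ on $\mathcal N(P)$. Suppose that $y_j>\bar y$ for some $j\in\mathcal N(P)$. Let $B$ be the component of $\{i\notin P:y_i>\bar y\}$ containing $j$, and sum (2) over $B$. Edges from $B$ to nodes outside $B\cup P$ contribute nonnegative terms. An edge from $i\in B$ to $l\in P$ has $y_i-y_l>-3\eta>-\gamma$, so it contributes at least $-3\eta\bar w$. Hence

$$f(B)>(\bar y-3\eta\Delta\bar w)|B|\ge\eta|B|,$$

contrary to $\mathcal S$. The lower bound is symmetric. It follows that $|y_i-y_j|\le\gamma-\eta$ on every edge leaving $P$, and these edges have zero multipliers.

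Now choose $\lambda\in[\gamma/3,2\gamma/3]^{L-1}$ and set $\nu_{i,i+1}=(-1)^i\lambda_i$. These are valid multipliers because $\mu\ge\gamma$. If

$$
f_i=(Hy(s))_i+\sum_j\nu_{ij},\qquad i\in P, \tag{8}
$$

then (2) holds on all of $V$. In that case $x^*=y(s)$ and $P$ is firm.

We bound the volume of the set of vectors (8) by passing to the partial sums $f_1+\dots+f_i$, a change of variables with determinant one. The full sum depends only on $s$ and equals

$$\sum_{i\in P}y_i(s)+\sum_{i\in P,\,j\notin P}w_{ij}\big(y_i(s)-y_j(s)\big).$$

Lemma 1 gives $0\le y(s')-y(s)\le(s'-s)\mathbf 1$ for $s'>s$. The full sum is thus continuous and increasing, and it covers an interval of length at least $2\eta L$. For fixed $s$, the other partial sums fill a cube of side $\gamma/3$. The volume is therefore at least $2\eta L(\gamma/3)^{L-1}\ge\eta^L$.

On this set, $|a_i|=|f_i-b_i|\le\kappa\gamma+4\gamma/3+\eta\le3\kappa\gamma$. Its conditional probability is at least

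$$\Big(\frac{\eta}{\sqrt{2\pi}\,\sigma}\Big)^L\exp\Big(-\frac{9\kappa^2L\gamma^2}{2\sigma^2}\Big).$$

The first factor is at least one for small $c_0$. Multiplying by $\mathbb P(\mathcal S)\ge e^{-L}$ completes this step.

*Step 2: The probability that none of the $N$ paths is rigid is at most the right side of (6).*

The events of Step 1 are dependent, so we use concentration. Let $f,f'$ be two data vectors with solutions $x,x'$. Put $r:=f-Hx$ and $r':=f'-Hx'$. Strong convexity gives $\|x-x'\|_2\le\|f-f'\|_2$, and hence

$$
\|x-x'\|_2^2+\|r-r'\|_2^2\le5\kappa^2\|f-f'\|_2^2. \tag{9}
$$

Suppose that $P$ is firm for $f$ and that

$$
\sum_{i\in P\cup\mathcal N(P)}\big[(x_i-x_i')^2+(r_i-r'_i)^2\big]<\frac{\eta^2}{4L}. \tag{10}
$$

Then $|x_i'-x_j'|<\gamma$ on every edge leaving $P$. By (2), the multipliers along $P$ are the partial sums of $r$ and of $r'$, respectively. They differ by less than $\eta/2<\gamma/3$. The multipliers for $f'$ thus have magnitudes in $(0,\mu)$, which forces the path edges to be tight. So $P$ is rigid for $f'$.

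Write $f=\sigma H^{1/2}\xi$ with $\xi$ standard Gaussian. Let $X$ count the firm paths, and let $\mathcal A$ be the set of $\xi$ for which no path is rigid. If $f'$ corresponds to a point of $\mathcal A$, then (10) fails for all $X$ firm paths of $f$. Since the paths are separated, (9) gives

$$\operatorname{dist}(\xi,\mathcal A)^2\ge\frac{X\eta^2}{20\kappa^3\sigma^2L}\ge\frac{4X}{L}$$

for small $c_0$. The inequalities of Maurey and Jensen yield $\mathbb P(\xi\in\mathcal A)\le e^{-\mathbb EX/L}$. The claim follows from Step 1 and $1/L\ge e^{-L}$.

*Step 3: Two exceptional events have probability zero.*

First, almost surely $x_i^{(t)}\ne x_i^*$ for all $i$ and $t$. Since $H\mathbf 1=\mathbf 1$, replacing $f$ by $f-s\mathbf 1$ has the same effect on the errors as replacing $x^{(0)}$ by $x^{(0)}+s\mathbf 1$. By Lemma 1(b) and induction on $t$, each error $x_i^{(t)}-x_i^*$ is strictly increasing in $s$. It therefore vanishes at no more than one point of each line parallel to $\mathbf 1$. The assertion follows from Fubini's theorem, because $f$ has a density.

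Second, almost surely no two distinct edges of a rigid path share a capacity value. If $\{i,j\}$ is an edge of a rigid path, adding a small multiple of $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ to $f$ leaves $x^*$ unchanged and changes only the multiplier of that edge. Ties involving that edge are thus isolated on each line in this direction, and Fubini's theorem applies again.

*Step 4: Outside these exceptional events, a rigid uncovered path $P$ prevents convergence.*

Suppose that $x^{(t)}\to x^*$. Since the schedule is admissible, all subproblem inputs are eventually within the distance $\varepsilon$ of Lemma 2. Consider such an update of a node $i\in P\cap V_k$, and let $e$ be the error of the subproblem solution.

Let $I$ be the maximal subpath of $P\cap V_k^\omega$ containing $i$. As $P$ is uncovered, $I$ has one or two neighbors on $P$, and their values are fixed in the subproblem. Only edges of $P$ contribute to the cut at nodes of $I$, and their capacities are positive.

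By Lemma 2(a), the intersection of a level set of $e$ with $I$ is determined by which of these neighbors the level set contains. If they are all on one side, then $I$ is on that side. Otherwise the path is cut at its unique cheapest edge in the relevant direction. Thus $i$ can leave $\{e>s\}$ only at a value of $s$ at which one of those neighbors does. In other words, $e_i$ equals the input error at one of them.

From some time on, every new error on $P$ is therefore a copy of an earlier error on $P$. All errors on $P$ then belong to one finite set of numbers. By Step 3, this set does not contain zero, which contradicts convergence. Together with Step 2, this proves (6). ∎

### F. Proof of Corollary 1

In case (i), let $L:=3\lfloor c_1\ell\rfloor+2\le5c_1\ell$. A shortest path with $L$ nodes is induced and is contained in no $V_k^\omega$, since each $V_k^\omega$ has diameter at most $L-2$.

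A ball of radius $2L$ has at most $\Delta^{3L}\le n^{15c_1\log\Delta}$ nodes, which is less than $n$ for small $c_1$. Hence every node starts such a path, and no $V_k^\omega$ equals $V$. A maximal set of nodes at pairwise distances greater than $2L$ provides $N\ge n\Delta^{-3L}$ separated paths. For small $c_1$,

$$Ne^{-7\kappa^2L\gamma^2/\sigma^2}\ge n^{1-15c_1\log\Delta-35\kappa^2c_1}\ge n^{1/4}.$$

In case (ii), take horizontal paths with $\omega+1$ nodes on each side of the interface, in every third row. They fit in the grid if $c_1\le1/4$. They are separated and uncovered, with $N\ge\sqrt n/3$ and $L\le4c_1\ell$. The same expression is now at least $n^{1/2-28\kappa^2c_1}/3\ge n^{1/4}/3$ for small $c_1$.

In both cases, the result follows from (6). ∎

### G. Proof of Theorem 4

*Step 1: A monotone circuit.* Consider a fixed deterministic Turing machine confined to $N$ tape cells. We arrange that its head moves at every step until acceptance, and that nonaccepting runs continue forever. Cell 1 holds a marker, which is erased permanently upon acceptance and is untouched before then.

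Acceptance is PSPACE-hard for a suitable machine of this kind (linear-space acceptance [16], with padding). Another such machine, a binary counter, accepts after $2^{\Omega(N)}$ steps.

Encode the content of each cell, including the head state if present, by one indicator bit per possible content. Each new bit is an OR of ANDs of bits from that cell and its neighbors. It can therefore be computed with a fixed number $\Lambda$ of cyclically arranged layers of gates per cell:

- layer 0 holds the indicators;
- layer 1 copies the indicators of the cell and its neighbors;
- all later layers, and the return to layer 0, use copy gates and two-input AND and OR gates within the cell.

An identically false bit can be computed as the AND of two different indicators of one cell.

Initialize every layer with the values computed from the initial configuration. Under synchronous updates, layer 0 then holds configuration number $\lceil t/\Lambda\rceil$ at time $t$. Let $h_0$ be the layer-0 gate that indicates the marker in cell 1.

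*Step 2: A tree of majority votes.* Form a tree $T$ from the path

$$\alpha_0,\ \beta_0,\ o_1,\ \alpha_1,\ \beta_1,\ o_2,\ \dots,\ o_N,\ \alpha_N,\ \beta_N$$

by attaching the gates of cell $r$ as leaves at the hub $o_r$. The gates and the nodes $\alpha_r,\beta_r$ are called *terminals*. Assign to each terminal $h$ a set $Z_h$ as follows, omitting indices that are out of range.

| Terminal $h$ | Set $Z_h$ |
|---|---|
| $\alpha_r$ | $\alpha_{r-1},\alpha_{r+1}$ |
| $\beta_r$, $r\ne1$ | $\beta_{r-1},\beta_{r+1}$ |
| $\beta_1$ | $h_0,\alpha_0,\beta_2$ |
| Copy or AND gate in cell $r'\in\{r-1,r\}$, inputs in cell $r$ | inputs, $\beta_{r'-1},\alpha_r$ |
| Copy gate in cell $r+1$, input in cell $r$ | input, $\alpha_{r-1},\beta_{r+1}$ |
| OR gate in cell $r$ | inputs, $\beta_{r-1},\beta_r$ |

Let $U_h$ be the component of $T\setminus Z_h$ containing $h$. It has bounded size, and its set of outside neighbors is $Z_h$.

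Each terminal is either *live* or *dead*. To update $h$, fix the states on $Z_h$ and label $U_h$ so as to minimize the number of edges with differently labeled ends. Declare $h$ live if it is live in every minimizer.

In the first two rows of the table, $h$ becomes live exactly when all of $Z_h$ is live. In the other rows, the members of $Z_h$ lie on different branches at one hub. That hub is live in every minimizer exactly when a strict majority of $Z_h$ is live. A gate attached to this hub follows it. A terminal on, or attached to, the branch toward $z\in Z_h$ becomes live exactly when both the hub and $z$ are live.

Start with every $\alpha_r$ dead, every $\beta_r$ live, and the gates as in Step 1, with live meaning true. The rules have these consequences:

- every $\alpha_r$ stays dead;
- $\beta_1$ computes $h_0\wedge\beta_2$;
- while all $\beta_r$ are live, every gate computes its intended function;
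- if all $\beta_r$ are dead, every gate becomes dead.

If the machine does not accept, all $\beta_r$ stay live and the simulation runs forever. If it accepts, $h_0$ becomes dead. It remains dead, because by monotonicity the gate values never exceed those of the ideal circuit. Then $\beta_1$ dies permanently, followed by all $\beta_r$ and all gates.

*Step 3: The estimation problem.* Subdivide every edge of $T$ into $\omega+1$ edges, obtaining a tree $\widetilde T$. Let $\widetilde T_h$ be the subtree spanned by $U_h$.

For each terminal $h$ and each $v\in\widetilde T_h$, add a new node $v^h$. Join it to $v$, to all neighbors of $v$ in $\widetilde T$, and to $y^h$ for each neighbor $y$ of $v$ in $\widetilde T_h$. This defines $G$. The subdomains are

$$V_h:=\{h\}\cup\{v^h:v\in\widetilde T_h\}$$

and the remaining nodes as singletons. They are connected.

The map $v^h\mapsto v$ does not increase distances. Hence distances between nodes of $\widetilde T$ are the same in $G$ as in $\widetilde T$. Moreover, $V_h^\omega\cap\widetilde T$ consists exactly of $U_h$ and the interiors of the subdivided edges incident to $U_h$. Each node of $\widetilde T$ has a bounded number of copies. Thus degrees are bounded, every enlarged subdomain has $O(\omega)$ nodes, and $n=\Theta(N\omega)$.

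Set $x^*=\pm1$ on the two color classes of $\widetilde T$, and $x^*=0$ on the new nodes. Set $\nu^*_{ij}=\operatorname{sign}(x_i^*-x_j^*)$ on the edges of $\widetilde T$, and $\nu^*=0$ elsewhere. Define the integer data $a=f$ by (2). The tight edges are exactly those of $\widetilde T$, and $\delta=1$.

Along a subdivided edge, the capacities in either direction alternate between $1$ and $\mu-1\ge1$. Since $\omega+1\ge2$, separating its ends costs exactly one. All cut values are integers, so Lemma 2 applies with $\varepsilon=M:=1/(2n)$.

*Step 4: The iteration.* Let $x^{(0)}-x^*$ equal $M$ at the initially live terminals and zero elsewhere. By Lemma 2(b), all errors remain in $\{0,M\}$, and the terminals follow the rule of Step 2.

The other nodes do not delay convergence. New nodes meet no tight edge and keep zero error. The subproblem of a subdivision node is joined by tight edges only to fixed nodes at distance $\omega+1$. Those are also subdivision nodes, so all such nodes keep zero error. Each hub has zero error one step after all terminals do.

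If the machine accepts, the scheme therefore reaches $x^*$ in finitely many iterations, and the active set settles.

As long as the machine has not accepted, the error norm equals $M$. Furthermore, each machine step changes the input of some copy gate in layer 1. In that gate's subproblem, tightness is lost on the branch toward its $\alpha$-node when the input is live, and on the branch toward its $\beta$-node when the input is dead. The active set thus keeps changing.

The binary counter proves (a). The construction takes polynomial time, so the PSPACE-hard machine proves (b). ∎
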